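# THE EVALUATION COMPLEXITY OF EQUALITY CONSTRAINED OPTIMIZATION WITH FEW DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced space methods are designed for problems with many variables and constraints but few degrees of freedom. We show that having few degrees of freedom also lowers the number of evaluations needed to find an $\epsilon$-Karush-Kuhn-Tucker point, for which the standard bound is $O(\epsilon^{-2})$. We assume Lipschitz first derivatives and a feasible starting point. On the feasible set we assume bounded first derivatives, a uniformly regular Jacobian and an objective bounded below. Up to logarithmic factors, and independently of the number of variables, a trust region method needs at most $\epsilon^{-1}$ evaluations with one degree of freedom and $\epsilon^{-3/2}$ with two. Over problems of all sizes both exponents are optimal, even among randomized algorithms. With three and four degrees of freedom, randomization gives the expected bounds $\epsilon^{-7/4}$ and $\epsilon^{-71/36}$, which we do not claim to be optimal. It follows that gradient descent is not optimal among randomized algorithms for unconstrained problems in three or four variables.

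## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

with $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$. We call $t=n-m$ the number of degrees of freedom, and write $g=\nabla f$ and $A=\nabla c\in\Re^{n\times m}$. When $A(x)$ has full column rank, its QR decomposition gives $A=YR$, where $(Y\ Z)$ is orthogonal and the $t$ columns of $Z$ span the null space of $A^T$. An *$\epsilon$-KKT point* is a point satisfying

$$\|c(x)\|+\min_\lambda\|g(x)-A(x)\lambda\|\le\epsilon. \tag{2}$$

In the full rank case the second term equals $\|Z^Tg\|$.

Reduced Hessian methods, such as that of Nocedal and Overton [12], are intended for large problems with small $t$. Zhang and Zhu [14] globalized such a method by a nonmonotonic trust region strategy and proved that the test (2) is eventually met. In these methods a small $t$ saves storage and linear algebra. We ask whether it can also make global convergence faster. Our measure is the number of *evaluations*, each of which returns $f,g,c$ and $A$ at one point. Exact arithmetic is assumed and is not counted.

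First-order methods for (1) have the bound $O(\epsilon^{-2})$ under various regularity assumptions and stopping tests (see [5, 8]). This order is optimal in high dimension, even without constraints [4]. Unconstrained problems in fixed dimension have been studied in work going back to the box-constrained results of Vavasis [13] and Bubeck and Mikulincer [3]. With one variable, $O(\log(1/\epsilon))$ evaluations suffice [6]. With two, Hollender and Zampetakis [11] proved that the deterministic complexity is $\Theta(1/\epsilon)$. Their bound for three variables is $O(\epsilon^{-2})$, the same as for gradient descent, and they asked for any progress in that dimension. Recently gradient descent was shown to be optimal for seven or more variables, even among randomized algorithms [15].

We assume that $g$ and $A$ are Lipschitz and that a feasible point is given. On the feasible set, $g$, $A$ and $R^{-1}$ are assumed bounded and $f$ bounded below. With the constants in these assumptions fixed (and sufficiently large, for the lower bounds), we prove the following bounds, up to logarithmic factors.

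| $t$ | Upper bound, for all $n$ | Lower bound, also for randomized algorithms |
|---|---|---|
| 1 | $\epsilon^{-1}$, deterministic | $\epsilon^{-1}$ |
| 2 | $\epsilon^{-3/2}$, deterministic | $\epsilon^{-3/2}$ |
| 3 | $\epsilon^{-7/4}$, in expectation | $\epsilon^{-3/2}$ |
| 4 | $\epsilon^{-71/36}$, in expectation | $\epsilon^{-3/2}$ |

The lower bounds use problems with $O(1/\epsilon)$ variables. They show that, for $t\le2$, problem (1) is polynomially harder than an unconstrained problem in $t$ variables. The results for $t=3,4$ are, to our knowledge, new even without constraints. In particular, a stationary point in $\Re^3$ can be found with $O(\epsilon^{-3/2})$ expected evaluations.

Several ideas are borrowed. Trapping a descent path behind a mesh comes from [3, 11, 13], and random sampling before a local search comes from Aldous [1]. We combine sampling with a coarse exploration of a level set at several scales. The lower bound for $t=2$ uses unpredictable paths [2], as in [3]. It also uses the exponential volume growth of a hyperbolic surface, as in [7, 10]. We realize that surface by angle doubling constraints related to Nesterov's Chebyshev-Rosenbrock function (see [9]).

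Section 2 describes the algorithm, and Section 3 proves its global convergence. The upper and lower bounds are established in Sections 4 and 5. Section 6 records what remains open.

All norms are Euclidean or induced by the Euclidean norm, unless marked otherwise. A function is *$\Lambda$-smooth* if its gradient is $\Lambda$-Lipschitz. The number $t\ge1$ is fixed and $\epsilon$ is sufficiently small.

## 2. Algorithm

Let $L$ be the constant of Assumptions H1 and H2 below, and put $\delta=1/(16L^2)$ and $h=\epsilon^2$. At an iterate $x_k$, and for $u\in\Re^t$ with $\|u\|\le\delta$, let

$$X_k(u)=x_k+Z_ku+Y_kv,\quad\text{where } c(x_k+Z_ku+Y_kv)=0,\ \|v\|\le\delta. \tag{3}$$

The vector $v$ is approximated by Newton's method, started at zero. Fix a smooth $\chi:\Re^t\to[0,1]$ that equals $1$ for $\|u\|\le\delta/2$ and $0$ for $\|u\|\ge3\delta/4$. The reduced objective is

$$\phi_k(u)=\chi(u)\,[f(X_k(u))-f(x_k)],$$

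extended by zero to $\Re^t$.

Since (3) is solved only approximately, we use the model

$$\psi_k(u)=\sum_{i\in\mathbb Z^t}a_i\,B(u/h-i),\qquad |a_i-\phi_k(hi)|\le h^2. \tag{4}$$

Here $B$ is the tensor product of centred quadratic B-splines. A coefficient $a_i$ is computed, and stored, only when it is first needed. We shall see that $\psi_k$ is $L_1$-smooth for a constant $L_1=L_1(L,t)$. Put

$$\alpha=\frac{\epsilon}{32L_1},\qquad D=\frac{\delta}{8\alpha},\qquad F(y)=\frac{\psi_k(\alpha y)}{L_1\alpha^2}. \tag{5}$$

Then $F$ is $1$-smooth and $D=\Theta(1/\epsilon)$. The trust region subproblem is

$$(S_k)\quad\text{find } y \text{ with } \|y\|\le4D \text{ and either (a) } F(y)\le F(0)-D \text{ or (b) } \|\nabla F(y)\|\le16.$$

The algorithm is as follows.

1. Start from the given feasible point $x_0$ and set $k=0$.
2. Evaluate at $x_k$, decompose $A(x_k)$, and define $F$ by (3)–(5).
3. Solve $(S_k)$ by the appropriate method of Section 4, obtaining $y$.
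4. Use Newton's method to compute $x_{k+1}$ with $\|x_{k+1}-X_k(\alpha y)\|\le h$.
5. If (b) holds, return $x_{k+1}$. Otherwise increase $k$ by one and go to step 2.

## 3. Global convergence

The following assumptions define our problem class. The constant $L\ge1$ is known to the algorithm.

ASSUMPTION H1. The maps $g$ and $A$ are $L$-Lipschitz on $\Re^n$. At every feasible point, $A$ has full column rank and $\|g\|,\|A\|,\|R^{-1}\|\le L$.

ASSUMPTION H2. The point $x_0$ is feasible, and $f(x)\ge f(x_0)-L$ for every feasible $x$.

In Sections 3 and 4, implied constants depend only on $L$ and $t$.

LEMMA 3.1. *Let H1 hold and let $x_k$ be within $h$ of a feasible point. Then (3) defines $X_k(u)$ uniquely, and $O(\log\log(1/\epsilon))$ evaluations give it to within any fixed power of $\epsilon$. The function $\phi_k$ is $O(1)$-smooth, $\|X_k(0)-x_k\|=O(h)$, and*

$$\|Z^Tg\|\le\|\nabla\phi_k(u)\|\quad\text{at }X_k(u),\text{ for }\|u\|\le\delta/2. \tag{6}$$

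PROOF. For small $h$ we have $\|R_k^{-1}\|\le2L$ and $\|c(x_k)\|\le2Lh$. On $\|v\|\le\delta$, the derivative of

$$v\mapsto v-R_k^{-T}c(x_k+Z_ku+Y_kv)$$

has norm at most $4L^2\delta=1/4$. The value of this map at zero has norm at most $4L^2h+L^2\|u\|^2\le\delta/8$. It therefore has a unique fixed point, whose norm is at most $\delta/6$, and is $O(h)$ if $u=0$.

On the same region $\|(A^TY_k)^{-1}\|\le3L$. Hence the Newton errors satisfy $e_{j+1}\le2L^2e_j^2$, with $2L^2e_0\le1/48$. This gives the evaluation count.

Differentiating (3) gives $X_k'=Z_k-Y_k(A^TY_k)^{-1}A^TZ_k$. This matrix is bounded and Lipschitz in $u$, with constants depending only on $L$. The same is then true of $X_k'^Tg$, so $\phi_k$ is $O(1)$-smooth. Finally, the columns of $X_k'$ span the null space of $A^T$, and $\|X_k'a\|\ge\|a\|$ for all $a$. This proves (6). ∎

LEMMA 3.2. *Under the same conditions $\psi_k$ is $O(1)$-smooth, $|\psi_k-\phi_k|=O(h^2)$ and $\|\nabla\psi_k-\nabla\phi_k\|=O(h)$. Computing $F$ and $\nabla F$ at a point takes $O(\log\log(1/\epsilon))$ evaluations.*

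PROOF. The translates of $B$ reproduce affine functions. Fix $u$ and subtract the tangent plane of $\phi_k$ at $u$ from both functions. Only $O(1)$ terms of (4) are nonzero near $u$, and their coefficients become $O(h^2)$. Their values, first derivatives and second derivatives are therefore $O(h^2)$, $O(h)$ and $O(1)$. Lemma 3.1 gives the cost of each coefficient. ∎

THEOREM 3.1. *Under Assumptions H1 and H2, the algorithm returns an $\epsilon$-KKT point after $O(1/\epsilon)$ iterations.*

PROOF. Step 4 maintains the hypothesis of Lemma 3.1, and $\|\alpha y\|\le\delta/2$. In case (a), $\psi_k$ decreases by at least $L_1\alpha^2D=\epsilon\delta/256$. Thus

$$f(x_{k+1})\le f(x_k)-\epsilon\delta/256+O(h).$$

By H2 this can happen only $O(1/\epsilon)$ times.

In case (b), $\|\nabla\psi_k(\alpha y)\|\le\epsilon/2$. By (6), the left side of (2) at $X_k(\alpha y)$ is at most $\epsilon/2+O(h)$. The least squares multiplier there has norm at most $L^2$. Using the same multiplier at $x_{k+1}$ adds only $O(h)$, so (2) holds. ∎

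## 4. Upper bounds

We now solve $(S_k)$ for large $D$. A *call* is one computation of the value and gradient of the function being minimized. We need three elementary facts.

First, let $G$ be $\Lambda$-smooth and let $z$ lie in a box, of any dimension, with diameter at most $w$. Some vertex $p$ of the box has $\nabla G(z)^T(p-z)\le0$. For that vertex,

$$G\le G(z)+\Lambda w^2/2\quad\text{on the segment }[z,p]. \tag{7}$$

Second, let $G$ be $2$-smooth. A *descent step* is a step of length one in the direction $-\nabla G$, made only when $\|\nabla G\|>6$. Along a polygon of descent steps, $G$ falls by more than five times the length travelled.

Third, draw $K$ independent uniform points from a set $E$, and let $S\subset E$ be the set where a given function is smaller than at all of them. Then

$$\mathbb E\,\mathrm{vol}(S)\le\mathrm{vol}(E)/(K+1), \tag{8}$$

because a further uniform point is strictly the best with probability at most $1/(K+1)$. The function may take the value $+\infty$.

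LEMMA 4.1. *For $t\le2$, $(S_k)$ can be solved deterministically with $O(D^{(t-1)/2})$ calls, plus $O(D)$ calls that are made only if the result satisfies (b).*

PROOF. Let $Q=[-D,D]^t$. Divide $\partial Q$ into $O(D^{(t-1)/2})$ boxes of diameter at most $\sqrt D$ and call $F$ at their vertices. If a vertex satisfies (a), return it.

Otherwise $F>F(0)-2D$ on $\partial Q$, by (7). The $2$-smooth function $H(z)=F(z)+2\|z\|^2/D$ then exceeds $H(0)$ on $\partial Q$. Divide $Q$ into $O(D^{t/2})$ cubes of diameter at most $\sqrt D$. Among their vertices and the origin, choose the point with least $H$. By (7) its value is at most $\min_QH+D$.

Descent steps for $H$ from this point cannot leave $Q$. They therefore end after $O(D)$ steps, at a point where $\|\nabla F\|\le6+4\sqrt2<16$. ∎

For $t\ge3$ a mesh on $\partial Q$ is no cheaper than gradient descent. We instead use sampling to make a level set small, and then explore it on a coarse grid.

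Let $G$ be $\Lambda$-smooth. Let $\Omega$ be a closed set containing $x$, such that

$$G>G(x)+\Lambda w^2\quad\text{on }\partial\Omega. \tag{9}$$

The choice $\Omega=\Re^t$ is allowed. Tile $\Re^t$ by closed grid cubes of diameter $w$. A vertex $p$ is *low* if $p\in\Omega$ and $G(p)\le G(x)+\Lambda w^2/2$. A cube is *wet* if it has a low vertex. To *flood from $x$* is to examine the cubes containing $x$, and then every cube that touches a wet cube already found. This takes $O(1)$ calls per wet cube found.

LEMMA 4.2. *Assume (9).*

(i) *If $z\in\Omega$ and $G(z)\le G(x)$, then every cube containing $z$ has a low vertex $p$ with $G(p)\le G(z)+\Lambda w^2/2$.*

(ii) *The number of cubes having a low vertex in a set $E$ is at most*

$$O(w^{-t})\,\mathrm{vol}\{z\in\Omega:\ \mathrm{dist}(z,E)\le w,\ G(z)\le G(x)+\Lambda w^2\}.$$

PROOF. By (9), the segment in (7) cannot meet $\partial\Omega$. This proves (i).

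For a low vertex $p$, consider the half ball $\|z-p\|\le w$, $\nabla G(p)^T(z-p)\le0$. On it $G\le G(x)+\Lambda w^2$, so it lies in $\Omega$. Each point belongs to $O(1)$ such half balls, and each vertex to $2^t$ cubes. This proves (ii). ∎

We call a closed set $\Omega\ni x$ an *enclosure* for $(G,x)$ if $G>G(x)$ on $\partial\Omega$. Membership of our enclosures can be tested without calls.

LEMMA 4.3. *Let $G$ be $\Lambda$-smooth on $\Re^t$, let $\Omega$ be an enclosure for $(G,x)$, and let $\rho,\tau>0$ satisfy $\ell=\Lambda\rho/\tau\ge1$. A randomized procedure* Search$(G,x,\Omega,\rho,\tau)$ *makes $O(\ell^{t/4})$ expected calls and returns $y\in\Omega$ such that $G(y)\le G(x)$, $\|y-x\|\le4\rho$, and*

$$G(y)\le G(x)-\tau\rho/16\quad\text{or}\quad\|\nabla G(y)\|\le\tau. \tag{10}$$

PROOF. If $\ell<32$, make up to $\lceil\ell/8\rceil$ steps of length $\tau/\Lambda$ along the negative gradient, stopping when $\|\nabla G\|\le\tau$. Each step lowers $G$ by at least $\tau\rho/(2\ell)$. The path stays below $G(x)$, hence in $\Omega$, and its length is at most $4\rho$.

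For $\ell\ge32$, define the $2\Lambda$-smooth function

$$H(z)=G(z)+\tau\|z-x\|^2/(16\rho).$$

Suppose that $y\in\Omega$, $H(y)\le H(x)$ and $\|y-x\|\le4\rho$. Then (10) holds if $\|y-x\|\ge\rho$ or $\|\nabla H(y)\|\le\tau/2$. Put $d=\tau\rho/4096$ and $w^2=d/(4\Lambda)=\rho^2/(2^{14}\ell)$, and proceed as follows.

1. Draw $\lceil\ell^{t/4}\rceil$ uniform points from the ball $\|z-x\|\le2\rho$. Let $x_1$ minimize $H$ among $x$ and the sample points in $\Omega$. Return $x_1$ if $\|x_1-x\|\ge\rho$.
2. Let $x_2=$ Search$(H,x_1,\Omega,\rho/128,\tau/2)$. Return $x_2$ if $\|x_2-x\|\ge\rho$ or $\|\nabla H(x_2)\|\le\tau/2$.
3. Flood from $x_2$, using $H$, $\Omega$ and $w$. If a low vertex $p$ with $\|p-x\|\ge\rho$ is found, return it at once.
4. Let $W$ be the union of the wet cubes found. Let $x_3$ minimize $H$ among $x_2$ and the low vertices found. Return Search$(H,x_3,\Omega\cap W,\rho/128,\tau/2)$.

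Both recursive calls have parameter $\ell/32$, so we argue by induction. Since $H\ge G$, the set $\Omega$ is an enclosure for $(H,x_1)$. If step 3 is reached, then $H(x_2)\le H(x_1)-d$, and hence

$$H(x_2)+2\Lambda w^2<H(x_1)\le H(x). \tag{11}$$

Thus (9) holds for $H$ at $x_2$, and every low vertex has $H<H(x)$.

In step 4, a point of $\Omega\cap\partial W$ lies in a cube that is not wet. By Lemma 4.2(i) it has $H>H(x_2)$. Therefore $\Omega\cap W$ is an enclosure for $(H,x_3)$. The same lemma gives $H\ge H(x_3)-d/4$ on $\Omega\cap W$. The last call cannot achieve a decrease of $d$, so it returns a point with $\|\nabla H\|\le\tau/2$. Every point returned in steps 1–4 is within $2\rho$ of $x$. This proves correctness.

By Lemma 4.2(ii) and (11), step 3 makes $O(1+\mathrm{vol}(S)/w^t)$ calls, where

$$S=\{z\in\Omega:\ \|z-x\|\le2\rho,\ H(z)<H(x_1)\}.$$

By (8) its expected cost is $O(\ell^{t/2}/\ell^{t/4})$. The worst expected cost $T$ therefore satisfies $T(\ell)\le2T(\ell/32)+O(\ell^{t/4})$. As $32^{t/4}>2$, we obtain $T(\ell)=O(\ell^{t/4})$. ∎

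In particular Search$(F,0,\Re^t,D,16)$ solves $(S_k)$ with $O(D^{t/4})$ expected calls. For $t=4$ this only matches gradient descent. To do better we flood locally, and take extra samples where the level set is dense.

LEMMA 4.4. *Let $F$ be $1$-smooth on $\Re^4$, let $r$ be large, and let $\sqrt r\le w\le r^{5/8}$. For a point $y$, put*

$$V=\mathrm{vol}\{z:\ \|z-y\|_\infty\le3r,\ F(z)\le F(y)+w^2\}.$$

*With $O(V/w^4)$ calls one can either find $y'$ with $\|y'-y\|\le4r$ and $F(y')\le F(y)-4r$, or certify that descent steps from $y$ end within distance $4r$ of $y$ after $O(r^2)$ steps.*

PROOF. Flood from $y$ with $\Omega=\Re^4$, examining only cubes that meet $\|z-y\|_\infty\le2r$. By Lemma 4.2, the number of wet cubes found is $M=O(V/w^4)$.

Each cube meets the shell $\Sigma_\rho=\{z:\|z-y\|_\infty=\rho\}$ for an interval of values $\rho$ of length at most $w$. So we can choose $\rho\in[r,2r]$ such that $\Sigma_\rho$ meets at most $Mw/r$ of the wet cubes found. Divide each intersection into $O((w/\sqrt r)^3)$ boxes of diameter at most $\sqrt r$, and call $F$ at their vertices. This takes $O(Mw^4/r^{5/2})=O(M)$ calls.

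If no vertex can serve as $y'$, then (7) gives $F>F(y)-5r$ on these intersections. Until it meets $\Sigma_\rho$, the descent polygon from $y$ stays in the wet cubes found, by Lemma 4.2(i). At a first meeting it would have $F<F(y)-5r$. So it never meets $\Sigma_\rho$, and it ends at a point $z$ with $\|z-y\|\le4r$ and $\|\nabla F(z)\|\le6$. Smoothness gives $F(y)-F(z)\le24r+8r^2$, which bounds the number of steps. ∎

We call this operation a *shell step*.

LEMMA 4.5. *For $t=4$, $(S_k)$ can be solved with $O(D^{35/36}\log^2D)$ expected calls, plus $O(D^{14/9})$ calls that are made only if the result satisfies (b).*

PROOF. Put

$$N=D^{1/36},\quad r=N^{28},\quad\bar r=N^{32},\quad w_1^2=N^{35},\quad w_2^2=N^{31},\quad\nu=100\log N.$$

Both $w_1$ and $w_2$ are admissible in Lemma 4.4. A *block* is a set $q+[-4r,4r]^4$ with $q\in r\mathbb Z^4$, and has diameter $16r$. A block $Q(y)$ with centre nearest to $y$ contains $\{z:\|z-y\|_\infty\le3r\}$.

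The procedure below moves a current point $y$. It returns $y$ as soon as (a) holds or $\|\nabla F(y)\|\le6$. If a shell step produces a certificate, the descent is instead run to its end and the last point is returned. This accounts for the additional $O(r^2)=O(D^{14/9})$ calls.

1. Draw $\lceil N^{35}\rceil$ uniform points from $\|z\|\le2D$. Move to the minimizer of $F(z)+\|z\|$ among them and the origin, and call the minimum value $F_*$. Let
$$S=\{z:\ \|z\|\le2D,\ F(z)+\|z\|<F_*\}.$$
Make $\lceil w_1^2\rceil$ descent steps.
2. Set $x=y$. For each untested block $Q$ meeting $\|z-x\|\le\bar r$, test it by drawing $\lceil\nu N^{15}\rceil$ uniform points from it. If one lies in $S$, *mark* $Q$, draw $\lceil\nu N^{23}\rceil$ further points, and store the one with least $F$ as $p_Q$.
3. Move to the minimizer of $F(z)+\|z-x\|$ among $x$ and the points $p_Q$ of the marked blocks meeting $\|z-x\|\le\bar r$. Make $\lceil w_2^2\rceil$ descent steps.
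4. While $F(y)>F(x)-\bar r$, make a shell step, with $w=w_2$ if $Q(y)$ is marked and $w=w_1$ otherwise. Then go to step 2.

Every move lowers $F$ by at least its length. So for each fixed $a$, the quantity $F(y)+\|y-a\|$ never increases, and a descent step lowers it by more than $4$. In particular $\|y\|<D$ until the procedure stops, and the returned point has norm at most $4D$. Likewise $\|y-x\|<\bar r$ before each shell step, so $Q=Q(y)$ has been tested.

We next bound the volume $V$ in a shell step. Step 1 ensures $F(y)+\|y\|\le F_*-4w_1^2$. Since $16r<3w_1^2$, every $z\in Q$ with $F(z)\le F(y)+w_1^2$ lies in $S$. Hence

$$V\le\mathrm{vol}(S\cap Q)\quad\text{if $Q$ is unmarked.} \tag{12}$$

If $Q$ is marked, step 3 ensures $F(p_Q)+\|p_Q-x\|\ge F(y)+\|y-x\|+4w_2^2$. Since $16r<3w_2^2$, this gives $F(p_Q)>F(y)+w_2^2$. Hence

$$V\le\mathrm{vol}\{z\in Q:\ F(z)<F(p_Q)\}\quad\text{if $Q$ is marked.} \tag{13}$$

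Imagine both samples drawn in advance for each of the $O(N^{32})$ blocks meeting $\|z\|\le2D$. For one block, the probability that it is unmarked while the volume in (12) exceeds $N^{-15}\mathrm{vol}(Q)$ is at most $e^{-\nu}=N^{-100}$. The same bound applies to the event that the volume in (13) exceeds $N^{-23}\mathrm{vol}(Q)$. Thus, except with probability $O(N^{-68})$, every shell step costs

$$O\!\left(\frac{r^4}{N^{15}w_1^4}+\frac{r^4}{N^{23}w_2^4}\right)=O(N^{27}).$$

In all cases it costs $O(r^4/w_2^4)=O(N^{50})$. There are $O(D/r)=O(N^8)$ shell steps, so their expected total cost is $O(N^{35})$.

Step 2 is entered $O(D/\bar r)=O(N^4)$ times, and tests $O(N^{16})$ blocks each time. The first samples, the descent steps and step 1 therefore cost $O(\nu N^{35})$.

Finally, (8) gives $\mathbb E\,\mathrm{vol}(S)=O(N^{109})$. The blocks have bounded overlap, so the expected number marked is $O(\nu N^{15}N^{109}/r^4)=O(\nu N^{12})$. Their second samples cost $O(\nu^2N^{35})$ in expectation. ∎

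THEOREM 4.1. *Under Assumptions H1 and H2, the algorithm returns an $\epsilon$-KKT point. For all $n$, the number of evaluations is $O(E_t\log\log(1/\epsilon))$, where*

$$E_1=\epsilon^{-1},\qquad E_2=\epsilon^{-3/2},\qquad E_3=\epsilon^{-7/4},\qquad E_4=\epsilon^{-71/36}\log^2(1/\epsilon).$$

*For $t=1,2$ the algorithm is deterministic. For $t=3,4$ the bound holds in expectation.*

PROOF. By Theorem 3.1 there are $O(1/\epsilon)$ subproblems, each with $D=\Theta(1/\epsilon)$, and only the last ends with (b). Apply Lemma 4.1, 4.3 or 4.5 to each, and convert calls into evaluations by Lemma 3.2. ∎

COROLLARY. *Let $f$ be $\Lambda$-smooth on $\Re^t$, let $f(x_0)-\inf f\le\Delta$, and let $\ell=\Lambda\Delta/\epsilon^2\ge2$, with $\Lambda$ and $\Delta$ known. A randomized algorithm finds $x$ with $\|\nabla f(x)\|\le\epsilon$ using $O(\ell^{3/4})$ expected evaluations if $t=3$, and $O(\ell^{56/57}\log^2\ell)$ if $t=4$.*

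PROOF. For $t=3$, call Search$(f,x_0,\Re^3,17\Delta/\epsilon,\epsilon)$. The first alternative in (10) is impossible.

For $t=4$, put $\alpha=\epsilon/(16\Lambda)$ and $F(y)=f(x_0+\alpha y)/(\Lambda\alpha^2)$. This function can decrease by at most $256\ell$. Apply Lemma 4.5 repeatedly, centred at the latest point, with $D=\Theta(\ell^{36/57})$. The expected cost is $O(\ell D^{-1/36}\log^2D+D^{14/9})$. ∎

## 5. Lower bounds

An algorithm may now be randomized and may evaluate anywhere in $\Re^n$. It must stop, almost surely, at an $\epsilon$-KKT point at which it has evaluated. By averaging over its random choices, it suffices to bound the expected cost of deterministic algorithms on a random problem.

Implied constants in this section are absolute. Fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma'>0$ on $(0,1)$, and $\sigma(1-s)=1-\sigma(s)$.

THEOREM 5.1. *Let $t=1$ and let $L$ exceed a certain absolute constant. Every algorithm needs $\Omega(1/\epsilon)$ expected evaluations on some problem that satisfies H1 and H2 and has $O(1/\epsilon)$ variables.*

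PROOF. Let $\eta=2(1+\max\sigma')\epsilon$ and $J=\lfloor1/\eta\rfloor$. Choose $\xi$ uniformly from $\{-1,1\}^J$. For $x=(s,z)\in\Re\times\Re^J$, put

$$\zeta_j(s)=\xi_j\sigma(s-j+1),\qquad v=z-\zeta(s),\qquad\beta=\sigma(1-4\|v\|^2),$$

$$c(x)=(\beta-\tfrac12,\ \beta v_2,\dots,\beta v_J),\qquad f(x)=-\eta\int_0^s[1-\sigma(a-J)]\,da.$$

The feasible set is given by $v=\pm e_1/\sqrt8$. There the Jacobian with respect to $z$ is diagonal, with entries bounded away from zero. At most one component of $\zeta$ varies at any $s$. Thus H1 and H2 hold with an absolute constant, for $x_0=(0,e_1/\sqrt8)$.

The vector $(1,\zeta'(s))$ always lies in the null space of $A^T$. Hence (2) implies $s>J$. It also implies $\|v\|<1/2$. The signs of $z$ at the final point therefore determine $\xi$.

At a given point an evaluation has at most three possible answers. Indeed, the answer does not depend on $\xi$ when $\|v\|\ge1/2$. Otherwise $\xi_j$ is the sign of $z_j$ for all $j\le s$, and at most one further sign matters. The algorithm thus defines a ternary tree with $2^J$ equally likely leaves, whose mean depth is at least $J\log_32$. ∎

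For $t=2$ we first construct a feasible surface that widens exponentially.

LEMMA 5.1. *Let $J\ge1$ be an integer and put $\mu(s)=2^{\min(\max(s,0),J)}$. There is a smooth map $c:\Re^{2J+4}\to\Re^{2J+2}$ with the following properties, uniformly in $J$.*

(i) *$A$ is bounded and Lipschitz, and $R^{-1}$ is bounded on the feasible set.*

(ii) *The feasible set is a graph $x(s,u)$ over the first two coordinates, with $\|\partial_sx\|=O(1)$ and $\|\partial_ux\|=O(\mu(s))$.*

(iii) *Each point of $\mathcal N=\{x:\|c(x)\|<1/10\}$ is within $O(\|c(x)\|)$ of a feasible point.*

(iv) *There is a smooth function $U$ on $\mathcal N$ that equals $u$ on the feasible set, and whose first and second derivatives have norm $O(1/\mu(s))$.*

PROOF. Write $x=(s,u,z_0,\dots,z_J)$ with $z_j\in\mathbb C$. Let $q:\mathbb C\to\mathbb C$ be smooth and compactly supported, with $q(z)=(z/|z|)^2$ for $1/2\le|z|\le2$. Define

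$$c_0=z_0-e^{iu},\qquad c_j=z_j-\sigma(s-j+2)\,q(z_{j-1}),\quad1\le j\le J.$$

Each $z_j$ occurs in at most two of the $c_j$, and at most one $c_j$ varies with $s$ at any point. So $A$ is bounded and Lipschitz. The system is triangular in $z$, so $A$ has full rank and the feasible set is a graph.

Let $j_*$ be the largest index in $\{0,\dots,J\}$ not exceeding $\max(0,s+1)$. At a feasible point, $z_j=e^{i2^ju}$ for $j\le j_*$, and $z_j=0$ for $j\ge j_*+2$. This gives (ii).

On $\mathcal N$, induction gives $\big||z_j|-1\big|\le|c_j|$ for $j\le j_*$. Let $\theta_0$ be the argument of $z_0$ nearest to $u$, and $\theta_j$ the argument of $z_j$ nearest to $2\theta_{j-1}$. Then $\theta_0-u=O(|c_0|)$ and $\theta_j-2\theta_{j-1}=O(|c_j|)$. With $u_*=2^{-j_*}\theta_{j_*}$ we have

$$2^ju_*-\theta_j=\sum_{l=j+1}^{j_*}2^{j-l}(\theta_l-2\theta_{l-1}).$$

By Young's convolution inequality these differences have Euclidean norm $O(\|c\|)$. The remaining coordinates are controlled directly by their constraints. Hence $\|x-x(s,u_*)\|=O(\|c\|)$, which is (iii). Applying (iii) to small displacements normal to the feasible set bounds $R^{-1}$, and completes (i).

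Finally, for $j\le s\le j+1$ and $0\le j<J$, put

$$U=2^{-j}\theta_j+\sigma(s-j)\,2^{-j-1}(\theta_{j+1}-2\theta_j).$$

Put $U=\theta_0$ for $s\le0$, and $U=2^{-J}\theta_J$ for $s\ge J$. Each $\theta_j$ is locally a branch of $\arg z_j$, and $\theta_{j+1}-2\theta_j$ is bounded. This proves (iv). ∎

Next we define a search game. Let $N=2^K$ with $K$ large, and put $\theta=1/(20(K+1)\max\sigma')$. For each dyadic interval $B=[a_B,a_B+|B|]\subset[0,N]$ with $|B|\ge1$, choose $\xi_B$ independently and uniformly from $[-\theta,\theta]$. Define

$$\Gamma(a)=\sum_B\xi_B\,|B|\,\sigma\!\left(\frac{a-a_B}{|B|}\right). \tag{14}$$

Then $|\Gamma'|\le1/20$ and $|\Gamma''|=O(1)$. Also $\Gamma=0$ for $a\le0$, and $\Gamma$ is constant for $a\ge N$.

A player queries points $(a,v)\in[0,N]\times\Re$ and is told whether the query is a *hit*, that is, whether $|v-\Gamma(a)|\le3$. An integer $p$, initially zero, becomes $\max(p,\lceil a\rceil)$ after a hit. The player always knows $\Gamma$ on $[0,p]$. The game ends when $p=N$.

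LEMMA 5.2. *Every strategy needs $\Omega(N/K^2)$ expected queries to end the game.*

PROOF. Fix a deterministic strategy and let $T$ be its number of queries. If a query has $\lfloor a\rfloor>p$, charge it to the leftmost longest dyadic interval $B\subset[p,\lfloor a\rfloor]$. Such a query increases $p$ by at most $4|B|$. Any other query increases $p$ by at most one.

Let $n_B$ be the number of queries charged to $B$, and let $\mathcal E_B$ be the event that one of them is a hit. No query is charged to $B$ after such a hit. Hence

$$N\le\mathbb ET+4\sum_B|B|\,\mathbb P(\mathcal E_B). \tag{15}$$

Fix all coefficients except $\xi_B$. While $p\le a_B$, all past answers are determined: queries with $a\le a_B$ do not involve $\xi_B$, and queries with $a>a_B$ were not hits. So the $j$th query charged to $B$, if it is made, is the same point for all $\xi_B$. The probability that it is made and is a hit is at most $\pi_B=3/(\theta|B|)$. For every $M>0$ it follows that $\mathbb P(\mathcal E_B)\le M\pi_B+\mathbb En_B/M$. Therefore

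$$\mathbb P(\mathcal E_B)\le2\sqrt{\pi_B\,\mathbb En_B}.$$

Now $\sum_Bn_B\le T$ and $\sum_B|B|^2\pi_B=O(K^2N)$. By the Cauchy-Schwarz inequality, (15) gives $N\le\mathbb ET+O(K\sqrt{N\,\mathbb ET})$, which proves the lemma. ∎

We now join $I\ge2$ independent copies $\Gamma_0,\dots,\Gamma_{I-1}$ of (14) into a chain of valleys. Each valley widens with the surface until its flat floor can hide the next one.

Put $\kappa=K+3$, $s_i=i\kappa$, $J=s_I+2$ and $b(y)=\sigma(2-2|y|)$. Thus $b=1$ for $|y|\le1/2$ and $b=0$ for $|y|\ge1$. For $0\le i<I$, define

$$\gamma_i(s)=\sum_{l\le i}\frac{\Gamma_l(N(s-s_{l+1}+1))}{N2^{s_{l+1}}},\qquad e_i(s)=s-\int_{-\infty}^s\sigma(a-s_{i+1}-1)\,da,$$

$$d_i(s)=2\int_{-\infty}^s[\sigma(a-s_i)-\sigma(a-s_{i+1})]\,da,\qquad y_i(s,u)=N2^{e_i(s)}(u-\gamma_i(s)).$$

Here $\gamma_i$ is the centre of valley $i$, $d_i$ is its depth, and $y_i$ is its transverse coordinate. We take $\gamma_{-1}=0$. Note that $2^s|\gamma_i'(s)|\le1/20$ and $0\le d_i\le2\kappa$. Finally, let

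$$P=\sum_id_i\,b(y_i),\qquad\Phi_0=\int_0^s[2\sigma(a-2)-1]\,da+\sqrt{u^2+N^{-2}},\qquad\Phi=\Phi_0-P.$$

LEMMA 5.3. *For large $K$ the following statements hold.*

(i) *If $i<j$, $s\ge s_j$ and $|y_j|\le1$, then $|y_i|\le1$. Moreover, either $\gamma_i(s)=\gamma_j(s)$ or $|y_i|\le1/2$.*

(ii) *$0\le P\le2s_I$, and $\mu(s)^{-l}|\partial_s^j\partial_u^lP|=O(\kappa N^2)$ for $1\le j+l\le2$.*

(iii) *$\max(|\Phi_s|,|\Phi_u|/\mu(s))\ge1/200$, unless $s>s_I$ and $|y_{I-1}|\le1$.*

PROOF. (i) If the centres agree, use $e_i\le e_j$. If they differ, then $s\ge s_{i+2}-1$, and

$$|u-\gamma_i|\le|u-\gamma_j|+|\gamma_j-\gamma_i|\le(2/N+1/10)\,2^{-s_{i+2}}\le2^{-s_{i+2}}.$$

Since $e_i\le s_{i+1}+2$, this gives $|y_i|\le4N2^{-\kappa}=1/2$.

(ii) On the support of the $i$th term, the scaled first derivatives of $y_i$ are $O(N)$ and its scaled second derivatives are $O(N^2)$. So the scaled derivatives of that term are $O(\kappa N^2)$. The term vanishes for $s\le s_i$. For $s\ge s_{i+1}+2$ it depends only on $u$, and the bound improves by a factor $O(2^{s_{i+1}}/\mu(s))$. Summing over $i$ proves (ii).

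(iii) Outside $0\le s\le J$ we have $|\Phi_s|=1$. Inside this range, put $T_i=-d_ib'(y_i)N2^{e_i-s}$, so that

$$2^{-s}\Phi_u=\frac{2^{-s}u}{\sqrt{u^2+N^{-2}}}+\sum_iT_i. \tag{16}$$

By (i), all nonzero $T_i$ have the same sign. We may suppose $2^{-s}|\Phi_u|\le1$, and then $\sum_i|T_i|\le2$.

We have $\partial_sy_i=(\log2)e_i'y_i-N2^{e_i}\gamma_i'$, and $e_i\ge s-1$ wherever $e_i'\ne0$. Hence $|d_ib'(y_i)\partial_sy_i|\le(2/N+1/20)|T_i|\le|T_i|/10$. It follows that

$$\Big|\Phi_s-[2\sigma(s-2)-1]+\sum_id_i'\,b(y_i)\Big|\le1/5. \tag{17}$$

If $s\le2$, this gives $\Phi_s\le-4/5$. If $s>s_I$ and $|y_{I-1}|>1$, the sum in (17) vanishes and $\Phi_s\ge4/5$.

It remains to treat $2\le s\le s_I$. At most two indices have $d_i'\ne0$. For these indices $e_i=s$, the $y_i$ have a common value $y$, the $d_i'$ sum to $2$, and the $d_i$ sum to at least $1$. So $|b'(y)|\le2/N$. For large $N$ this forces $b(y)\ge19/20$ or $b(y)\le1/20$.

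In the first case (17) gives $\Phi_s<-1/2$. In the second it gives $\Phi_s>1/2$, provided $s\ge3$. Finally, suppose $b(y)\le1/20$ and $2\le s\le3$. Then $y=N2^su$, so $|u|>1/(16N)$. All nonzero terms of (16) have the sign of $u$, and the first has modulus at least $1/136$. ∎

THEOREM 5.2. *Let $t\ge2$ and let $L$ exceed a certain absolute constant. Every algorithm needs*

$$\Omega\big(\epsilon^{-3/2}\log^{-7/2}(1/\epsilon)\big)$$

*expected evaluations on some problem that satisfies H1 and H2 and has $t+O(1/\epsilon)$ variables. This holds even if the constraints are known in advance.*

PROOF. We may take $t=2$, since unused variables can be added. Let $\eta=C_1\epsilon$, where $C_1$ is chosen below. Let $K$ be the largest integer with $\eta\kappa N^2\le1$, and let $I=\lfloor1/(\eta\kappa)\rfloor$. Use the constraints of Lemma 5.1, the starting point $x(0,0)$, and

$$f(x)=\eta\big[\Phi_0(s,u)-\sigma(2-400\|c(x)\|^2)\,P(s,U(x))\big],$$

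where the second term is zero outside $\mathcal N$. On the feasible set $f=\eta\Phi$. Since $\eta s_I\le1$ and $\eta\kappa N^2\le1$, Lemmas 5.1 and 5.3(ii) show that H1 and H2 hold with an absolute constant independent of $C_1$.

Let $x$ be an $\epsilon$-KKT point. By Lemma 5.1(iii) it is within $O(\epsilon)$ of a feasible point $x_*$. Its least squares multiplier is therefore bounded, and $\|Z^Tg\|=O(\epsilon)$ at $x_*$. By Lemma 5.1(ii),

$$\eta\max(|\Phi_s|,|\Phi_u|/\mu(s))=O(\epsilon)\quad\text{at }x_*.$$

For a sufficiently large absolute constant $C_1$, Lemma 5.3(iii) gives

$$s>s_I\quad\text{and}\quad|y_{I-1}|\le1\quad\text{at }x_*. \tag{18}$$

We let the algorithm play the games for $\Gamma_0,\Gamma_1,\dots$ in turn. During game $i$ the earlier paths are known. An evaluation outside $\mathcal N$, or with $s<s_{i+1}-1$, can be answered from them. Any other evaluation is treated as the query

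$$a=\min\{N,\ N(s-s_{i+1}+1)\},\qquad v=N2^{s_{i+1}}(U(x)-\gamma_{i-1}(s)).$$

At $(s,U(x))$ we then have $y_i=2^{e_i-s_{i+1}}(v-\Gamma_i(a))$, where the first factor is at least $1/2$. There are three cases.

- The query is not a hit. Then $|y_i|>1$, and by Lemma 5.3(i) all terms of $P$ with index at least $i$ vanish nearby. The answer is already known.
- It is a hit that does not end the game. Then $s<s_{i+1}$, and the answer is determined by the revealed part of $\Gamma_i$.
- It ends the game. Then we pass the same evaluation on to game $i+1$.

Thus $\Gamma_i$ is independent of everything known when game $i$ begins, and Lemma 5.2 applies conditionally to each game.

For $i\le I-2$, (18) and Lemma 5.3(i) give $|v-\Gamma_i(N)|\le1$ at $x_*$. By Lemma 5.1(iv), $v$ changes by $O(N\epsilon)=o(1)$ between $x_*$ and $x$, and $a=N$ at both points. So the games $0,\dots,I-2$ have all ended by the time the algorithm stops.

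Only the first query of a game can share an evaluation with an earlier game. The expected number of evaluations is therefore at least $(I-1)(\Omega(N/K^2)-1)$. The result follows from $K=\Theta(\log(1/\epsilon))$, $I=\Theta(1/(\epsilon K))$ and $N=\Theta((\epsilon K)^{-1/2})$. ∎

## 6. Concluding remarks

Under H1 and H2 with $L$ fixed and sufficiently large, Theorems 4.1, 5.1 and 5.2 determine the complexity exponent of (1) for one and two degrees of freedom. It is $1$ and $3/2$ respectively, with or without randomization. The randomized exponent lies in $[3/2,7/4]$ for $t=3$ and in $[3/2,71/36]$ for $t=4$.

We have not determined these last two exponents. Nor do we know whether a deterministic method can beat the exponent $2$ for $t=3,4$, or whether any method can do so for $t=5,6$. The constants in our procedures are large, and no claim is made about their numerical performance.

## References

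[1] D. Aldous, "Minimization algorithms and random walk on the $d$-cube", *Ann. Probab.* **11** (1983) 403–413.

[2] I. Benjamini, R. Pemantle and Y. Peres, "Unpredictable paths and percolation", *Ann. Probab.* **26** (1998) 1198–1211.

[3] S. Bubeck and D. Mikulincer, "How to trap a gradient flow", in *Conference on Learning Theory* (2020).

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* **184** (2020) 71–120.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of finding first-order critical points in constrained nonlinear optimization", *Mathematical Programming* **144** (2014) 93–106.

[6] S. Chewi, S. Bubeck and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension", in *Algorithmic Learning Theory* (2023).

[7] C. Criscitiello and N. Boumal, "Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles", in *Conference on Learning Theory* (2022).

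[8] F. E. Curtis, M. J. O'Neill and D. P. Robinson, "Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization", arXiv:2112.14799.

[9] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev-Rosenbrock functions", *Nonlinear Analysis* **75** (2012) 1282–1289.

[10] L. Hamilton and A. Moitra, "A no-go theorem for robust acceleration in the hyperbolic plane", in *Advances in Neural Information Processing Systems* (2021).

[11] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization", arXiv:2310.09157.

[12] J. Nocedal and M. L. Overton, "Projected Hessian updating algorithms for nonlinearly constrained optimization", *SIAM J. Numer. Anal.* **22** (1985) 821–850.

[13] S. A. Vavasis, "Black-box complexity of local minimization", *SIAM J. Optim.* **3** (1993) 60–80.

[14] J. Zhang and D. Zhu, "A nonmonotonic trust region method for constrained optimization problems", *J. Austral. Math. Soc. Ser. B* **40** (1999) 542–567.

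[15] "Gradient descent is optimal for nonconvex optimization when $d\ge7$", arXiv:2612.39689 (2026).
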